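# Solicit-Then-Suggest with Finitely Many Customer Types: An Efficient Policy and a Nearly Matching Hardness Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the solicit-then-suggest model of Cao and Hu (2026), a shopping agent asks $m$ noisy linear questions about a customer's ideal point and then offers $k$ products. Under a Gaussian prior, the questions can be fixed in advance. Under other priors, the agent faces a dynamic program over beliefs. We study this program for an arbitrary prior on $N$ customer types. For every fixed $k$ and $\varepsilon>0$, we give a randomized polynomial-time policy that asks $O(m\log N)$ questions, offers $k$ products, and has at most $1+\varepsilon$ times the expected loss of the best adaptive $m$-question policy. The overhead does not depend on the dimension, the noise level, the prior probabilities, or the size of the optimal loss. When $k$ is part of the input, a polynomial-time variant offers at most $(1+\varepsilon)k$ products and loses a factor $O(1/\varepsilon)$. The logarithm is nearly unavoidable: under the randomized exponential time hypothesis, no polynomial-time policy achieves a constant-factor loss with $m\log N/(\log\log N)^5$ questions, even for $k=1$. Our policy adapts in only $O(\log N)$ rounds, and $\Omega(\log N/\log\log N)$ rounds are necessary in the worst case for any polylogarithmic overhead.

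## 1. Introduction

A conversational shopping agent can ask a question, listen to the answer, and decide what to ask next. Cao and Hu (2026) model this process by combining noisy questions with a final assortment. For Gaussian priors, they find the optimal questions for one product, and for two products when the prior is isotropic. In that setting the answers never affect which question should come next.

The ability to follow up matters when the market has segments. A laptop buyer who turns out to be a gamer should be asked about graphics, and one who turns out to be a traveler should be asked about weight. For general priors, Cao and Hu prove a variance decomposition, a bound for fixed questionnaires, and a Gaussian limit for long conversations. The optimal conversation itself is described only through a Bellman equation. This leaves a basic question open: **how close can a computationally efficient agent come to the best possible conversation?**

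Three features make the question difficult. The agent chooses from a continuum of questions whose signals may be arbitrarily weak. It need not identify the customer, because the assortment hedges, so it must decide which distinctions are worth learning. Finally, the optimal loss can be exponentially small or driven by rare customers, in which case an additive guarantee says little.

**Model.** We keep the questions and the utility of Cao and Hu. The prior is any distribution on $N$ ideal points in $\mathbb R^d$. The benchmark $L^*(m,k)$ is the optimal expected loss of an agent with $m$ adaptive questions, $k$ products, and unlimited computation.

**Results.** Our main result, Theorem 1, shows that a logarithmic factor in the number of questions can replace unlimited computation. For fixed $k$ and $\varepsilon$, a randomized polynomial-time policy with $O(m\log N)$ questions and $k$ products has loss at most $(1+\varepsilon)L^*(m,k)$. For unrestricted $k$ and fixed $\varepsilon$, the same order of questions gives loss at most $(100/\varepsilon)L^*(m,k)$ with at most $(1+\varepsilon)k$ products. The question budgets hold on every sample path.

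The policy uses $O(\log N)$ rounds, and each round repeats a single question $m$ times. Thus the number of distinct questions does not grow with the length of the benchmark conversation.

We then show that both logarithms are nearly necessary. Under the randomized exponential time hypothesis, Theorem 2 rules out an overhead of $\log N/(\log\log N)^5$. It does so even for $k=1$, and even if the algorithm may use $\log N$ products and incur $\log N$ times the optimal loss. Proposition 4 shows unconditionally that a policy with $r$ rounds may need $N^{1/(r+1)}/\operatorname{polylog}N$ times as many questions as the benchmark.

## 2. Literature Review

Our work connects three streams of research.

**Conversational preference learning.** Cao and Hu (2026) is our starting point. Dong, Jhunjhunwala, and Kanoria (2026) jointly choose the precision of a customer's message and the number of recommendations. Sauré and Vielma (2019) and Bose et al. (2026) develop practical Bayesian rules for choosing questions. Our concern is a worst-case guarantee against the optimal adaptive policy.

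**Decision trees and active learning.** With a finite list of noiseless tests, the cost of identifying one of $N$ hypotheses can be approximated within $O(\log N)$ (Kosaraju, Przytycka, and Borgstrom 1999). This order is optimal (Chakaravarthy et al. 2011). Extensions treat noise and partial identification (Golovin, Krause, and Ray 2010; Javdani et al. 2014; Chen, Hassani, and Krause 2017; Gan, Jia, and Li 2021). They prescribe what must be identified, and their ratios involve quantities such as the smallest outcome probability, the overlap of decision regions, or the separation of the tests. Price and Zhou (2023) use multiplicative weights to obtain a competitive algorithm for agnostic binary classification, and their work is the closest to ours in method. To our knowledge, no earlier result gives a multiplicative guarantee on Bayes loss in the present model with an overhead logarithmic in $N$ alone.

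**Information and complexity bounds.** We compare customers with a fictitious respondent outside the model class. This idea appears in Hegedűs (1995) and in the decision-estimation coefficient (Foster, Golowich, and Han 2023). We also use strike counting from search with errors (Rivest et al. 1980), Hedge (Freund and Schapire 1997), filtering (Lin and Vitter 1992), and round-or-cut (Carr et al. 2000). The main new step is a cut that remains informative for exponentially small failure probabilities.

Hardness for a finite list of tests does not transfer directly to our model, since the agent may blend tests into any unit vector. Our reduction combines the integer encoding of Arora et al. (1997) with a parity construction inspired by lattice encryption (Ajtai and Dwork 1997) and witness encryption (Garg et al. 2013). The bound on rounds is a pointer-chasing argument. Agarwal, Assadi, and Khanna (2019) prove a similar tradeoff for stochastic covering.

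## 3. Model

**Customer types and loss.** There are distinct ideal points $\theta_1,\dots,\theta_N\in\mathbb R^d$ with probabilities $p_i>0$. Let $D$ and $\Delta$ be their largest and smallest pairwise distances. A customer of type $i$ who is offered a nonempty assortment $S\subset\mathbb R^d$ incurs the loss
$$\ell(S,i)=\min_{x\in S}\|x-\theta_i\|^2 .$$
We omit the factor $1/2$ used by Cao and Hu. All logarithms are natural unless marked otherwise.

**Solicitation.** A question is a unit vector $y_t$. Its answer is $z_t=y_t^\top\theta_i+\xi_t$, where the $\xi_t\sim\mathcal N(0,\sigma^2)$ are independent and $\sigma>0$. A policy chooses questions and an assortment using past answers and a random seed. The transcript includes the seed. A *round* is a group of questions that are all chosen before any of them is answered.

**Benchmark.** Let $L^*=L^*(m,k)$ be the infimum of the expected loss over policies with $m\ge1$ questions and at most $k$ products. We assume $N>k$, since otherwise zero loss needs no questions.

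**Computation.** The input lists the types, their probabilities, $\sigma$, $k$, and $m$, with $m$ in unary. For upper bounds, we count operations on real numbers, including elementary functions, eigendecompositions, and normal sampling. We do not track rounding errors. Semidefinite programs are solved only to a stated additive accuracy. The hardness result concerns randomized Turing machines on rational inputs.

## 4. Analysis

We first restrict attention to finitely many products. For an integer $q\ge1$, let $X$ be the set of averages of $q$ types, with repetition allowed. It contains every type, and $|X|\le N^q$. Let $L_X$ be the benchmark when products must lie in $X$. Part (i) below uses the sampling argument of Inaba, Katoh, and Imai (1994). All proofs are in the Appendix.

**Lemma 1 (Finite Catalog).**

(i) $L^*\le L_X\le(1+1/q)L^*$.

(ii) $L_0\le L_X\le D^2$, where $L_0=(\min_i p_i)\,\Delta^2e^{-mD^2/\sigma^2}/(4N^2)$.

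For each type $i$, list the distinct values of $\|x-\theta_i\|^2$ over $x\in X$ as $0=s_{i1}<\dots<s_{in_i}$. A *ball* of type $i$ is a pair $b=(i,j)$ with $j<n_i$. Its center, contents, increment, and cost are
$$\theta_b=\theta_i,\qquad X_b=\{x\in X:\|x-\theta_i\|^2\le s_{ij}\},\qquad \delta_b=s_{i,j+1}-s_{ij},\qquad c_b=p_i\delta_b .$$
Let $\mathcal B_i$ be the set of balls of type $i$, and let $\mathcal B$ be the set of all balls. Write $J=|\mathcal B|\le N^{q+1}$.

An assortment $S\subseteq X$ *misses* $b$ if $S\cap X_b=\emptyset$. Telescoping gives
$$\ell(S,i)=\sum_{b\in\mathcal B_i}\delta_b\,\mathbf 1\{S\text{ misses }b\}.$$
The *miss profile* $f$ of a policy records, for each $b\in\mathcal B_i$, the probability of missing $b$ when the customer has type $i$. Its expected loss is $c^\top f$. Let $\mathcal F$ be the closure of the set of profiles attainable with $m$ questions and at most $k$ products from $X$. Fix $f^*\in\mathcal F$ with $c^\top f^*=L_X$.

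Our policy guesses $f^*$ and tries to reproduce it. It uses one of two sets $\mathcal U\subseteq[0,1]^{\mathcal B}$ to describe what can be achieved without further questions.

- In the **lottery version**, $\mathcal U$ is the convex hull of the miss vectors of nonempty assortments $S\subseteq X$ with $|S|\le k$. Linear optimization over $\mathcal U$ is done by enumeration.
- In the **fractional version**, $u\in\mathcal U$ if some nonnegative measure on $X$ of total mass at most $k$ gives each $X_b$ mass at least $1-u_b$. Linear optimization over $\mathcal U$ is a linear program.

The second set contains the first. We work backward, beginning with the assortment.

### 4.1. Assortment Design

A *target* is a vector $g\in(0,1]^{\mathcal B}$. A *$\gamma$-certificate* for $g$ labels each ball alive or dead and supplies $u\in\mathcal U$ such that
$$u_b\le g_b+\gamma\quad\text{for every alive ball }b.$$
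In the lottery version, $u$ comes with a lottery that realizes it. Define
$$r_i(g)=\sum_{b\in\mathcal B_i}\delta_bg_b,\qquad Z_i=\sum_{b\in\mathcal B_i}\delta_b\,\mathbf 1\{b\text{ is dead}\}.$$

**Proposition 1 (Assortment from a Certificate).** *Let $\varepsilon\in(0,1]$. From a $\gamma$-certificate one can efficiently construct a possibly random assortment $S$ with $|S|\le(1+\varepsilon)k$ such that, for every type $i$:*

(i) *in the lottery version with $\gamma=10^{-5}\varepsilon^4$, $\ \mathbb E\,\ell(S,i)\le(1+0.24\varepsilon)\,r_i(g)+2Z_i$;*

(ii) *in the fractional version with $\gamma=\varepsilon/4$, $\ \ell(S,i)\le(36/\varepsilon)\,r_i(g)+9Z_i$.*

The proposition turns an additive error in probabilities into a multiplicative error in loss. A lottery that misses a large ball with probability $\gamma$ could be very costly. Geometry limits the damage, because few disjoint balls can all have small miss probabilities, and the assortment can be repaired to meet them.

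### 4.2. Solicitation Policy

Fix $\gamma\in(0,1/4]$, and put $\eta=\gamma/8$ and $\alpha=\eta^2/96$. Given a target $g$, define
$$K_b=\log(e/g_b),\qquad \omega_b=\frac\sigma4\sqrt{\frac{\eta^3K_b}{m}} .$$
A value $z$ observed in direction $y$ *strikes* ball $b$ if $|z-y^\top\theta_b|\ge\omega_b$. A ball that must almost never be missed receives a wide tolerance.

**Lemma 2 (Suggest, Ask, or Cut).** *Given a target $g$ and a probability vector $w$ on $\mathcal B$, a deterministic procedure using polynomial time and one linear optimization over $\mathcal U$ returns one of the following.*

(i) **A suggestion:** *a point $u\in\mathcal U$ with $w^\top(u-g)\le7\eta$.*

(ii) **A question:** *a unit vector $y$ such that every $z\in\mathbb R$ strikes balls of total weight at least $\alpha$.*

(iii) **A cut:** *a vector $v\ge0$, supported on $\{b:g_b<1\}$, with $v^\top(f-g)\ge\eta$ for every $f\in\mathcal F$.*

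The lemma compares an entire adaptive conversation with one repeated question. If no suggestion is adequate and no direction makes progress, then no $m$-question policy can meet the target, and the cut proves it.

**The interview.** Set
$$R=\lceil32\alpha^{-2}\log J\rceil,\qquad \bar m=m\big\lceil32\eta^{-3}\log\big(4e/(\alpha\gamma)\big)\big\rceil .$$
Each ball starts with credit $G_b=0$. In each of $R$ steps, apply Lemma 2 with $w_b\propto e^{-\alpha G_b/8}$.

1. On a suggestion $u$, record it and add $g_b+\gamma-u_b$ to each $G_b$.
2. On a question $y$, ask it $\bar m$ times and average the answers. Add $1$ to $G_b$ for every ball that the average strikes.
3. On a cut, either abort, or raise the target and retry the step. Section 4.3 specifies which.

At the end, a ball is alive if it has fewer than $\alpha R/2$ strikes. Let $\bar u$ be the average of the recorded suggestions, or any point of $\mathcal U$ if there are none.

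**Proposition 2 (Interview Guarantee).** *Suppose the targets used in an interview are coordinatewise nondecreasing and bounded by a fixed vector $\bar g$. A completed interview yields a $\gamma$-certificate for its final target. If the customer has type $i$, then*
$$\mathbb E\big[Z_i\,\mathbf 1\{\text{completed}\}\big]\le\gamma\,r_i(\bar g).$$

The first conclusion holds for every sequence of answers. Noise matters only through the chance of killing a ball of the true type. That chance is proportional to the ball's target, however small the target is.

### 4.3. Combining Solicitation and Assortment

It remains to choose the target, which determines how much loss each type will bear. The agent does this before meeting the customer. It rehearses interviews on simulated customers and revises the target whenever a cut appears.

**Proposition 3 (Calibration).** *For $\beta\in(0,1/20]$, a randomized procedure returns a target $g$ with the following properties.*

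(i) *It always satisfies $c^\top g\le(1+\beta)^2L_X$.*

(ii) *For every type, a fresh interview with constant target $g$ meets a cut with probability at most $\beta/(2J)$. This probability includes the randomness of the procedure.*

*The procedure simulates a number of interviews polynomial in the input length, $J$, and $1/\beta$.*

The full policy runs one interview with the calibrated target. If a cut appears, it aborts and runs a second interview with a conservative target, which it raises as needed. The second interview always finishes. The policy then applies Proposition 1.

**Theorem 1 (Efficient Near-Optimal Solicitation).** *For $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon$, bounded by a polynomial in $1/\varepsilon$, with the following property. For every prior on $N$ types and all $d,\sigma,m,k$, each randomized policy below uses at most $C_\varepsilon\log N$ rounds, repeats one question $m$ times in each round, and offers at most $(1+\varepsilon)k$ products.*

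(i) **Near-optimal loss.** *The lottery policy has expected loss at most $(1+\varepsilon)L^*(m,k)$. Its running time is polynomial in the input length and $N^{k/\varepsilon}$.*

(ii) **Unrestricted breadth.** *The fractional policy has expected loss at most $(100/\varepsilon)L^*(m,k)$. Its running time is polynomial in the input length and $1/\varepsilon$.*

*In particular, for fixed $k$ and fixed $\varepsilon<1/k$, the lottery policy runs in polynomial time, offers at most $k$ products, and asks $O(m\log N)$ questions.*

The number of rounds is independent of $m$. A longer benchmark conversation calls for more precise answers, but it does not call for more follow-ups.

Discretization extends the result to bounded priors, with an additive error.

**Corollary 1 (Bounded Priors).** *Suppose a prior has support of diameter $D$. Move each point by at most $\delta$ to one of $N>k$ points of the support, and run the lottery policy for the resulting finite prior. If $T\ge m$ bounds its number of questions, its loss under the original prior is at most*
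$$(1+\varepsilon)L^*(m,k)+6D\delta+\frac{3D^2\delta\sqrt T}{2\sigma},$$
*where $L^*$ is the benchmark for the original prior.*

The overhead is thus governed by the metric entropy of the support, whatever the ambient dimension.

## 5. Limits of Efficient Solicitation

### 5.1. The Number of Questions

**Theorem 2 (Hardness of Solicitation).** *Fix $k\ge1$. Suppose a randomized polynomial-time policy, on every instance with sufficiently large $N$, asks at most $\psi(N)\,m$ questions, offers at most $k\log N$ products, and has expected loss at most $(\log N)\,L^*(m,k)$.*

(i) *If $\psi(N)=(\log N)^{1-c}$ for a constant $c\in(0,1)$, then every problem in NP has a randomized quasi-polynomial-time algorithm.*

(ii) *If $\psi(N)=\log N/(\log\log N)^5$, then 3SAT has a randomized algorithm whose running time is subexponential in the number of variables. This contradicts the randomized exponential time hypothesis.*

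For $k=1$ the best product is the posterior mean, so the difficulty lies entirely in choosing questions. In the hard instances, customers belong to segments, and a segment's label is encoded in small differences of taste. A satisfying assignment of a formula gives questions that read the label. If the formula is unsatisfiable, a much longer conversation reveals almost nothing about it.

### 5.2. The Number of Rounds

**Proposition 4 (Follow-Ups Are Necessary).** *For integers $r\ge1$ and $s\ge2$, let $m=s(r+1)$ and $N=2^m$. There is a uniform prior on $N$ types, with $\sigma=1$, for which $L^*(m,1)\le4m^3e^{-m/2}$. Every policy with at most $r$ rounds, $N^{1/(r+1)}/(4m^2)$ questions, and $N^{1/(r+1)}/4$ products has loss at least $m/2$.*

Taking $r=1$ shows that a fixed questionnaire, including any water-filling design, can need $\sqrt N/\operatorname{polylog}N$ times as many questions as a conversation. Taking $s$ to be a large multiple of $\log m$ shows that a constant-factor loss with polylogarithmic overhead requires $\Omega(\log N/\log\log N)$ rounds.

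## 6. Conclusion

For finitely supported priors and fixed $k$, the price of computational efficiency in the solicit-then-suggest model is a factor of $\log N$ in the number of questions. Under the randomized exponential time hypothesis, this is tight up to a power of $\log\log N$.

The results have several limitations. First, our constants are large, so the policy shows what is tractable in principle and would need refinement for use. Second, repetition relies on the model's independent response noise, and persistent misunderstandings would require a different analysis. Third, our hard instances have short benchmark conversations. We do not know whether a smaller overhead is possible when $m$ is much larger than $\log N$, or whether the extra products in Theorem 1(ii) are necessary.

## Appendix: Proofs

We repeatedly use the chain rule for relative entropy. Suppose one policy faces two respondents whose answers, after the same history, have means $a_t$ and $a_t'$. Their transcript laws $Q$ and $Q'$ satisfy
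$$\mathrm{KL}(Q\|Q')=\frac1{2\sigma^2}\,\mathbb E_Q\sum_t(a_t-a_t')^2. \tag{1}$$
We also use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

### A.1. Proof of Lemma 1

(i) The first inequality is immediate. For the second, fix a policy and a transcript, and group the types by the product they choose. Suppose the posterior, conditioned on a group, has total variance $V$. The group's product then has conditional loss at least $V$. The average of $q$ independent draws from this conditional posterior lies in $X$ and has expected loss $(1+1/q)V$. Replace each product by such an average.

(ii) Offering any one type gives loss at most $D^2$. For the lower bound, let $P_i$ be a policy's transcript law under type $i$. Let $A_i$ be the event that no product is at distance less than $\Delta/2$ from $\theta_i$. Since $k<N$, some $A_i$ always occurs, so $P_1(A_i)\ge1/N$ for some $i$.

Each question multiplies the second moment of $dP_1/dP_i$ under $P_i$ by at most $e^{D^2/\sigma^2}$. Cauchy–Schwarz gives $P_i(A_i)\ge N^{-2}e^{-mD^2/\sigma^2}$. The policy's loss is therefore at least $L_0$. ∎

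### A.2. Proof of Proposition 1

Write $r_i=r_i(g)$. For $\tau\in[\gamma,\varepsilon/4]$, call a ball *$\tau$-reliable* if it is alive and $g_b\le\tau$. By convention, the whole catalog $X$ is also a reliable ball of type $i$, with squared radius $s_{in_i}$ and miss probability zero.

Let $\rho_i(\tau)$ be the smallest squared radius of a reliable ball of type $i$. Every smaller ball is dead or has $g_b>\tau$, and the increments of these balls sum to $\rho_i(\tau)$. Hence
$$\rho_i(\tau)\le r_i/\tau+Z_i. \tag{2}$$

Process the smallest reliable balls of the $N$ types in increasing order of radius. Keep a ball if its contents are disjoint from those of all balls already kept. Call the resulting family $F_\tau$.

In either version, disjointness gives $\sum_{b\in F_\tau}(1-u_b)\le k$. Since $u_b\le2\tau$ on this family,
$$|F_\tau|\le k/(1-2\tau)\le(1+\varepsilon)k. \tag{3}$$
The smallest reliable ball of any type intersects a kept ball of no larger radius. By the triangle inequality,
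$$S\text{ meets every ball in }F_\tau\quad\Longrightarrow\quad \ell(S,i)\le9\rho_i(\tau)\ \text{ for all }i. \tag{4}$$
For (ii), take one product from each ball of $F_{\varepsilon/4}$ and apply (2)–(4).

For (i), let $\tau=\varepsilon^3/1000$, so that $\gamma=\varepsilon\tau/100$. Draw $S_0$ from the certificate's lottery. If it misses at most $\varepsilon k$ balls of $F_\tau$, add one product from each missed ball. Otherwise, discard it and take one product from each ball of $F_{\varepsilon/4}$. In both cases $|S|\le(1+\varepsilon)k$.

The expected number of missed balls of $F_\tau$ is at most $2k\cdot2\tau$. The second case therefore has probability at most $4\tau/\varepsilon$.

For $s\in[s_{ij},s_{i,j+1})$ and $b=(i,j)$, we have
$$\Pr(\ell(S_0,i)>s)=u_b\le g_b+\gamma+\mathbf 1\{b\text{ is dead}\}.$$
Integration gives $\mathbb E\min\{\ell(S_0,i),a\}\le r_i+Z_i+\gamma a$ for every $a\ge0$. By (4) and (2),
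$$\mathbb E\,\ell(S,i)\le r_i+Z_i+9\gamma\Big(\frac{r_i}\tau+Z_i\Big)+\frac{36\tau}\varepsilon\Big(\frac{4r_i}\varepsilon+Z_i\Big).$$
The coefficient of $r_i$ is $1+0.09\varepsilon+0.144\varepsilon$, and that of $Z_i$ is less than $2$. ∎

### A.3. Proof of Lemma 2

Minimize $w^\top u$ over $\mathcal U$, and return the minimizer if it satisfies (i). We may now assume that
$$w^\top u>w^\top g+7\eta\qquad\text{for every }u\in\mathcal U. \tag{5}$$
For $M\succeq0$ with $\operatorname{tr}M=1$, define
$$\Gamma(M)=\sum_{b,b'}w_bw_{b'}\min\left\{1,\ \frac{m\,(\theta_b-\theta_{b'})^\top M(\theta_b-\theta_{b'})}{2\sigma^2\eta\max\{K_b,K_{b'}\}}\right\}.$$
Maximizing $\Gamma$ is a semidefinite program. Solve it to additive accuracy $\eta^2/2$. Either we find $M$ with $\Gamma(M)\ge\eta^2/2$, or we learn that $\max\Gamma\le\eta^2$.

**Case 1: $\Gamma(M)\ge\eta^2/2$.** The pairs for which the displayed fraction is at least $\eta^2/4$ have total weight at least $\eta^2/4$.

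Take a spectral decomposition $M=\sum_l\lambda_le_le_l^\top$, and let $y=\sum_l\pm\sqrt{\lambda_l}\,e_l$ with four-wise independent uniform signs. Then $\|y\|=1$. For any vector $a$,
$$\mathbb E(y^\top a)^2=a^\top Ma,\qquad \mathbb E(y^\top a)^4\le3(a^\top Ma)^2.$$
By the Paley–Zygmund inequality, $(y^\top a)^2\ge a^\top Ma/2$ with probability at least $1/12$. Thus, for some choice of signs, pairs of total weight at least $\eta^2/48$ satisfy
$$|y^\top(\theta_b-\theta_{b'})|\ge\frac\sigma2\sqrt{\frac{\eta^3\max\{K_b,K_{b'}\}}m}\ge\omega_b+\omega_{b'}.$$
We find these signs by enumerating a four-wise independent family of polynomial size (Alon, Babai, and Itai 1986).

Every $z$ strikes at least one member of each such pair. The struck balls therefore have weight at least $\eta^2/96=\alpha$, which gives (ii).

**Case 2: $\max\Gamma\le\eta^2$.** Split $w=w^-+w^+$, where $w^-$ consists of the mass $\eta$ with the smallest values of $K_b$. One atom may be split. Let $\operatorname{med}(y)$ be the lower median of $y^\top\theta_{b'}$ when $b'\sim w^-/\eta$.

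Fix any policy with $m$ questions, at most $k$ products from $X$, and miss profile $f$. Run it against a fictitious respondent who answers $\operatorname{med}(y_t)+\xi_t$. Let $Q$ be the transcript law and let $u_b=Q(S\text{ misses }b)$. Then $u\in\mathcal U$. Put $M=m^{-1}\mathbb E_Q\sum_ty_ty_t^\top$.

By (1), the divergence of $Q$ from the transcript law under $\theta_b$ is
$$\kappa_b=\frac1{2\sigma^2}\,\mathbb E_Q\sum_t\big(y_t^\top\theta_b-\operatorname{med}(y_t)\big)^2 .$$
Define $\kappa_{bb'}$ by keeping only those terms in which $\operatorname{med}(y_t)$ lies weakly between $y_t^\top\theta_b$ and $y_t^\top\theta_{b'}$. Then
$$\kappa_{bb'}\le\kappa_b,\qquad \kappa_{bb'}\le\frac m{2\sigma^2}(\theta_b-\theta_{b'})^\top M(\theta_b-\theta_{b'}),\qquad \sum_{b'}w^-_{b'}\kappa_{bb'}\ge\frac\eta2\kappa_b .$$
The last inequality follows from the definition of a median.

If $w_b^+w_{b'}^->0$, then $K_b\ge K_{b'}$. Also, $\min\{1,\lambda a\}\ge\lambda\min\{1,a\}$ for $\lambda\in[0,1]$. Applying this with $\lambda=\kappa_{bb'}/\kappa_b$ whenever $\kappa_b>0$ gives
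$$\eta^2\ge\Gamma(M)\ge\frac\eta2\sum_bw_b^+\min\Big\{1,\frac{\kappa_b}{\eta K_b}\Big\}.$$
Adding the mass of $w^-$, we obtain
$$\sum_bw_b\min\Big\{1,\frac{\kappa_b}{\eta K_b}\Big\}\le3\eta. \tag{6}$$

For $\lambda>0$, the variational inequality for relative entropy gives
$$\lambda u_b\le\kappa_b+\log\big(1+f_b(e^\lambda-1)\big)\le\kappa_b+\lambda e^\lambda f_b .$$
Take $\lambda=\eta K_b$. Since $u_b\le1$,
$$u_b\le\min\Big\{1,\frac{\kappa_b}{\eta K_b}\Big\}+e^{\eta K_b}f_b .$$
Set $v_b=w_be^{\eta K_b}$, which does not depend on the policy. By (5) and (6), $v^\top f\ge w^\top g+4\eta$.

On the other hand, convexity gives $g_b(e^{\eta K_b}-1)\le\eta g_b(e^{K_b}-1)\le e\eta$. Hence $v^\top g\le w^\top g+3\eta$, and so $v^\top(f-g)\ge\eta$. This inequality extends to the closure $\mathcal F$. Since $f\le1$, it remains true after setting $v_b=0$ wherever $g_b=1$. This gives (iii). ∎

### A.4. Proof of Proposition 2

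In every completed step, the credit increments $a_b$ satisfy $a_b^2\le2$ and $w^\top a\ge\alpha$. For a suggestion, the latter holds because $\gamma-7\eta=\eta\ge\alpha$. With $\lambda=\alpha/8$,
$$\sum_bw_be^{-\lambda a_b}\le1-\lambda\alpha+2\lambda^2\le e^{-3\lambda\alpha/4}.$$
After $R$ steps, $e^{-\lambda G_b}\le Je^{-3\lambda\alpha R/4}$ for every $b$. The choice of $R$ then gives $G_b\ge\alpha R/2$.

An alive ball has fewer than $\alpha R/2$ strikes, so its total credit from suggestions is positive. There was therefore at least one suggestion. Since targets never decrease, $\bar u_b\le g_b+\gamma$ for the final target $g$. Convexity gives $\bar u\in\mathcal U$.

Now let the true type be $i$, and let $b\in\mathcal B_i$. Put $A=\log(4e/(\alpha\gamma))$. Conditional on the past, a question step strikes $b$ with probability at most
$$2e^{-\bar m\omega_b^2/(2\sigma^2)}\le2e^{-AK_b}\le2e^{-(A-1)}e^{-K_b}\le\alpha\gamma\bar g_b/2,$$
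where we used $K_b\ge1$. The expected number of strikes is at most $R\alpha\gamma\bar g_b/2$. By Markov's inequality, $b$ collects at least $\alpha R/2$ strikes with probability at most $\gamma\bar g_b$. Multiply by $\delta_b$ and sum over $b\in\mathcal B_i$. ∎

### A.5. Proof of Proposition 3

Consider the *levels* $L_0(1+\beta)^j$ for $j=0,1,\dots$, ending at the first level that is at least $D^2$. The logarithm of the number of levels is polynomial in the input length and $1/\beta$.

**Testing a level $L$.** Put $\rho=\beta/J$ and
$$\Omega=\Big\{x\in\mathbb R^{\mathcal B}:x_b\ge\rho\text{ for all }b,\ \sum_bx_b\le1+\beta\Big\}.$$
Start at any $x\in\Omega$. Set $g_b=\min\{1,Lx_b/c_b\}$ and simulate $n_0$ independent interviews with this target, each for a uniformly random type. If none meets a cut, accept $g$.

Otherwise, take a cut $v$, and let $a\ge0$ be the unit vector proportional to $(v_b/c_b)_b$. Replace $x$ by the Euclidean projection of $x+\rho a$ onto $\Omega$, and repeat. Reject $L$ after more than $3/\rho^2$ updates.

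**A level $L\ge L_X$ is never rejected.** Define $x_b^\circ=c_bf_b^*/L+\rho$. Then $x^\circ\in\Omega$. On the support of $v$ we have $g_b=Lx_b/c_b$, so the cut implies
$$a^\top(x^\circ-x)\ge\rho\|a\|_1\ge\rho .$$
Each update therefore lowers $\|x-x^\circ\|^2$ by at least $\rho^2$. Its initial value is at most $2(1+\beta)^2<3$, which proves the claim.

**Choosing the level.** The top level is always accepted. Binary search finds an accepted level that either equals $L_0$ or immediately follows a rejected level. In both cases $L\le(1+\beta)L_X$. Thus $c^\top g\le(1+\beta)L\le(1+\beta)^2L_X$.

The total number of targets tried has a polynomial bound $n_1$ that does not depend on $n_0$. Let $s(g)$ be the probability that an interview with target $g$ and a uniformly random type meets a cut. A target that is tried is accepted with probability $(1-s(g))^{n_0}$. The returned target therefore satisfies
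$$\mathbb E\,s(g)\le n_1\max_{s\in[0,1]}s(1-s)^{n_0}\le n_1/n_0 .$$
For any particular type, the probability of a cut is at most $N$ times this quantity. Take $n_0=\lceil2NJn_1/\beta\rceil$. ∎

### A.6. Proofs of Theorem 1 and Corollary 1

Take $\beta=\varepsilon/20$ and choose $\gamma$ as in Proposition 1. For the lottery version, set $q=\lceil10/\varepsilon\rceil$ and $A=1+\varepsilon/4$. For the fractional version, set $q=1$ and $A=39/\varepsilon$.

By Propositions 1 and 2, an interview whose targets are nondecreasing and bounded by $\bar g$ satisfies, under type $i$,
$$\mathbb E\big[\ell(S,i)\,\mathbf 1\{\text{completed}\}\big]\le A\,r_i(\bar g). \tag{7}$$

**First interview.** Use the calibrated target $g$ and abort on a cut. Condition on $g$ and apply (7). Completed first interviews contribute at most $A(1+\beta)^2L_X$ to the expected loss.

**Second interview.** After an abort, reset all credits and strikes, and use fresh answers. Use targets $g_b=\min\{1,L/c_b\}$, where $L$ is a level that initially equals $L_0$.

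If $L\ge L_X$, then $g\ge f^*$, and no cut is possible. Whenever a cut occurs, keep $w$ fixed and use binary search among the higher levels. This finds a level at which Lemma 2 returns no cut but whose predecessor returns one. Continue the interview at that level.

The second interview always finishes. Every level at which it completes a step is at most $(1+\beta)L_X\le2L_X$. Hence (7) applies with $\bar g_b=\min\{1,2L_X/c_b\}$, and $c^\top\bar g\le2JL_X$.

**Total loss.** Each type reaches the second interview with probability at most $\beta/(2J)$. The expected loss is therefore at most
$$A\big[(1+\beta)^2+\beta\big]L_X\le A(1+\varepsilon/5)(1+1/q)L^* .$$
In the lottery version, this is at most $(1+\varepsilon/4)(1+\varepsilon/5)(1+\varepsilon/10)L^*\le(1+\varepsilon)L^*$. In the fractional version, it is at most $94L^*/\varepsilon$.

**Resources.** There are at most $2R$ question steps. Each splits into $\bar m/m$ rounds of $m$ identical questions. Since $\log J\le(q+1)\log N$, the number of rounds is at most $\operatorname{poly}(1/\varepsilon)\log N$. All computation is polynomial in the input length, $J$, and $1/\varepsilon$, apart from the enumeration of at most $N^{qk}$ assortments in the lottery version. This proves Theorem 1.

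For Corollary 1, we may assume that products lie in the closed convex hull of the support. Losses then lie in $[0,D^2]$. Moving an ideal point by at most $\delta$ changes the loss of a fixed assortment by at most $2D\delta$. By (1), it changes the law of a transcript with at most $T$ questions by at most $\delta\sqrt T/(2\sigma)$ in total variation.

The loss of any such policy thus differs between the two priors by at most $E_0=2D\delta+D^2\delta\sqrt T/(2\sigma)$. Applying this to the benchmark and to our policy gives the bound $(1+\varepsilon)(L^*+E_0)+E_0\le(1+\varepsilon)L^*+3E_0$. ∎

### A.7. Proof of Theorem 2

Notation other than $m,k,N,\sigma$ is local to this proof. All estimates are for sufficiently large instances.

A *projection game* consists of a bipartite graph with sides $V$ and $U$, finite label sets, and a map $\pi_e$ for each edge $e=(v,u)$. A labeling satisfies $e$ if $\pi_e$ sends the label of $v$ to the label of $u$. We use the following consequence of the PCP and parallel repetition theorems (Arora et al. 1998, Raz 1998; see Feige 1998 for regularity).

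> Given a 3SAT formula of size $\nu$ and $s\in(0,1/2]$, one can construct in time $\nu^{O(\log(1/s))}$ a projection game in which all vertices of $V$ have the same degree. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, every labeling satisfies at most a fraction $s$ of the edges.

Let $r$ be a question budget, to be chosen in Step 6, and take $s=1/(17r^6)$.

**Step 1: A subspace.** Introduce a coordinate $x_0$, and a coordinate $x_{v,a}$ for each $v\in V$ and each label $a$. Let $E\subseteq\mathbb R^n$ be defined by
$$\sum_ax_{v,a}=x_0,\qquad \sum_{a:\pi_e(a)=b}x_{v,a}=\sum_{a:\pi_{e'}(a)=b}x_{v',a}.$$
The first equation is imposed for every $v$. The second is imposed for all edges $e=(v,u)$, $e'=(v',u)$ and all labels $b$. Pad with coordinates constrained to be zero, so that $\max\{r,\nu\}\le n\le\nu^{O(\log r)}$. All equations have coefficients in $\{0,\pm1\}$. Our choices of $r$ will satisfy $r\ge\log^2n$.

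If the formula is satisfiable, $E$ contains a $0/1$ vector $x^*$ with $x^*_0=1$ and $\|x^*\|^2=|V|+1$. If it is unsatisfiable, then
$$x\in E\cap\mathbb Z^n,\quad x_0\ne0\qquad\Longrightarrow\qquad\|x\|^2\ge17r^6|V|. \tag{8}$$

To prove (8), give each $u$ a label $b$ whose common sum in the second equation is nonzero. Such a label exists because these sums total $x_0$. Give each $v$ a uniformly random label from the support of $x_v=(x_{v,a})_a$. An edge at $v$ is satisfied with probability at least $1/\|x_v\|^2$. Regularity and Jensen's inequality give $s\ge|V|/\|x\|^2$.

**Step 2: The prior.** Set
$$h=\big\lceil\sqrt{|V|+1}\,\big\rceil,\quad \sigma=\frac1{hr},\quad H=4n^2r^2,\quad m=\lceil18\log_2n\rceil,\quad B=2^m .$$
Then $h^2\le4|V|$ and $1/\sigma\le n^2$.

Let $\mu$ be the law of the orthogonal projection onto $E$ of
$$(a_0,2a_1,\dots,2a_{n-1}),\qquad a_j\sim\operatorname{Binomial}(H,1/2)\text{ independently}.$$
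Let $\mu_0$ and $\mu_1$ be the same law conditioned on $a_0$ being even and odd, respectively. For a *segment* $\chi\in\{0,1\}^m$, let $\mu_\chi=\mu_{\chi_1}\otimes\dots\otimes\mu_{\chi_m}$. Every draw from $\mu_\chi$ or $\mu^{\otimes m}$ has norm at most $2H\sqrt{nm}\le8n^5$.

For each segment, draw $n^{19r}$ independent vectors $\zeta\sim\mu_\chi$, and let $\hat\mu_\chi$ be their empirical law. The customer has a uniformly random segment and the ideal point
$$\theta=(n^6e_\chi,\ \zeta)\in\mathbb R^B\times\mathbb R^{mn},\qquad\zeta\sim\hat\mu_\chi,$$
where $e_\chi$ is a standard basis vector. The number of types satisfies $B\le N\le n^{20r}$, and the construction takes time $n^{O(r)}$.

**Step 3: Satisfiable formulas.** Ask the question $x^*/\|x^*\|$ in each of the $m$ blocks of $\zeta$. After multiplication by $\|x^*\|$, the answer in block $l$ is an integer of parity $\chi_l$ plus noise of standard deviation at most $1/r$. Rounding recovers $\chi$ except with probability $2me^{-r^2/8}$. Offering $(n^6e_{\hat\chi},0)$ for the decoded label $\hat\chi$ gives
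$$L^*(m,k)\le64n^{10}+4me^{-r^2/8}n^{12}\le65n^{10}. \tag{9}$$

**Step 4: Unsatisfiable formulas hide the parities.** Let $Y$ have columns $y_1,\dots,y_r\in\mathbb R^{mn}$, each of norm at most one. For a law $\lambda$ on $\mathbb R^{mn}$, define
$$F_\lambda(Y,z)=\mathbb E_{\zeta\sim\lambda}\prod_{t=1}^r\phi\big(z_t-y_t^\top\zeta/\sigma\big),$$
where $\phi$ is the standard normal density. Fourier inversion gives
$$F_\lambda(Y,z)=(2\pi)^{-r}\int_{\mathbb R^r}e^{-i\xi^\top z-\|\xi\|^2/2}\ \mathbb E_\lambda e^{i(Y\xi)^\top\zeta/\sigma}\,d\xi .$$

Suppose $\|\xi\|\le2r$. Let $w$ be the projection onto $E$ of one block of $Y\xi/(\pi\sigma)$. Then $\|w\|\le r^3h$. Conditioning on parity multiplies the law of $a_0$ by $1\pm(-1)^{a_0}$. In this block, the conditioned and unconditioned characteristic functions therefore differ in absolute value by
$$|\sin(\pi w_0/2)|^H\prod_{j\ge1}|\cos(\pi w_j)|^H. \tag{10}$$

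Suppose $w_0$ were within $1/(2n)$ of an odd integer, and every other coordinate were within $1/(2n)$ of an integer. Round $w$ to an integer vector $x$. Each defining equation of $E$ would hold at $x$ with an integer error of absolute value at most $1/2$, and hence exactly. Moreover, $\|x\|^2\le4\|w\|^2\le16r^6|V|$. This contradicts (8).

Consequently, (10) is at most $\cos(\pi/(4n))^H\le e^{-r^2}$. Across all $m$ blocks, the characteristic functions differ by at most $me^{-r^2}$. On $\|\xi\|>2r$, we use $e^{-\|\xi\|^2/2}\le e^{-r^2}e^{-\|\xi\|^2/4}$. Integrating over the two regions yields
$$|F_{\mu_\chi}(Y,z)-F_{\mu^{\otimes m}}(Y,z)|\le(m+2)e^{-r^2}\le\tfrac12n^{-9r} \tag{11}$$
for all $\chi$, $Y$, and $z$.

Next restrict $z$ to the cube $\mathcal C=[-9n^7,9n^7]^r$. The integrand defining $F_\lambda$ lies in $[0,1]$. Its Lipschitz constant in $(Y,z)$ is polynomial in $n$, as are the dimension and diameter of the parameter set. A net of $\exp(\operatorname{poly}(n))$ parameters thus approximates every integrand within $n^{-9r}/8$.

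At each net point, Hoeffding's inequality bounds the probability of a sampling error above $n^{-9r}/4$ by $2e^{-n^r/8}$. A union bound and (11) show that, with probability $1-o(1)$,
$$|F_{\hat\mu_\chi}(Y,z)-F_{\mu^{\otimes m}}(Y,z)|\le n^{-9r}\quad\text{for all }\chi,\ Y,\text{ and }z\in\mathcal C. \tag{12}$$
Assume this event from now on.

**Step 5: Adaptive questions do not reveal the segment.** Fix a policy with $r$ questions and at most $B/4$ products. Consider three transcript laws:

- $P_\chi$, for the true customer in segment $\chi$;
- $P'_\chi$, for the ideal point $(0,\zeta)$ with $\zeta\sim\hat\mu_\chi$;
- $Q$, for the ideal point $(0,\zeta)$ with $\zeta\sim\mu^{\otimes m}$.

Fix the policy's seed and divide the answers by $\sigma$. Under the last two laws, the density of the answer sequence $z$ is $F_\lambda(Y(z),z)$ for the corresponding $\lambda$. Here $Y(z)$ collects the last $mn$ coordinates of the questions asked along that sequence. Thus (12) applies despite adaptivity.

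The cube has volume at most $n^{8r}$. Under either law, its complement has probability at most $2re^{-n^{14}/2}$. Hence
$$\mathrm{TV}(P'_\chi,Q)\le2n^{-r}\le1/B .$$

Let $y_{t,\chi}$ be the coordinate of question $t$ along $e_\chi$. Apply (1) conditionally on $\zeta$ and then discard $\zeta$. Since $\sum_ty_{t,\chi}^2\le r$, we obtain
$$\mathrm{KL}(P'_\chi\|P_\chi)\le\frac{n^{12}}{2\sigma^2}\,\mathbb E_{P'_\chi}\sum_ty_{t,\chi}^2\le\frac{n^{12}}{2\sigma^2}\Big(\mathbb E_Q\sum_ty_{t,\chi}^2+\frac rB\Big).$$
Because $\sum_\chi y_{t,\chi}^2\le1$, the average over $\chi$ is at most $n^{12}r/(\sigma^2B)\le1/n$. The average of $\mathrm{TV}(P_\chi,Q)$ is therefore $o(1)$.

Say that an assortment *serves* a segment if some product is at squared distance less than $n^{12}/2$ from one of its types. Types in different segments are at distance at least $\sqrt2\,n^6$, so each product serves at most one segment. Under $Q$, a uniformly random segment is served with probability at most $1/4$. Under the true prior, it follows that
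$$\Pr(\text{loss}\ge n^{12}/2)\ge3/4-o(1). \tag{13}$$

**Step 6: Deciding satisfiability.** We have $\log N\le20r\log n\le20n\log n$. The assumed policy thus offers at most $B/4$ products. Suppose that $m\psi(N)\le r$, and simulate the policy on one random customer.

For a satisfiable formula, (9) and Markov's inequality show that the loss is below $n^{12}/2$ with probability $1-o(1)$. For an unsatisfiable formula, (13) applies. This decides satisfiability with bounded error in time $n^{O(r)}$.

For (i), choose $r=\lceil(\log\nu)^{3/c}\rceil$. Then $\log n=O(\log\nu\log\log\nu)$, and
$$m\psi(N)=O(r^{1-c}\log^2n)=o(r).$$
The running time is quasi-polynomial in $\nu$.

For (ii), choose $r=\lceil\nu^{1/4}\rceil$. Then $\log n=O(\log^2\nu)$. Since $\psi$ is eventually increasing,
$$m\psi(N)\le m\,\psi(n^{20r})=O\!\left(\frac{r\log^4\nu}{\log^5\nu}\right)=o(r).$$
The running time is $\exp(O(\nu^{1/4}\log^2\nu))$. A 3SAT formula on $v$ variables has $O(v^3)$ distinct clauses, so this is $2^{o(v)}$. Both choices satisfy $r\ge\log^2n$, as required. ∎

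### A.8. Proof of Proposition 4

A type is a sequence $(j_1,\dots,j_{r+1})$ of vectors in $\{\pm1\}^s$. Create a block of $s$ coordinates for every prefix of length $0,\dots,r$. For each $l$, the ideal point equals $\sqrt m\,j_l$ in the block indexed by $(j_1,\dots,j_{l-1})$. It is zero elsewhere. Each type has squared norm $m^2$, and distinct types are at distance at least $2\sqrt m$.

An adaptive policy reads the signs one at a time, using each decoded prefix to locate the next block. It errs with probability at most $me^{-m/2}$, and an error costs at most $4m^2$. This proves the bound on $L^*(m,1)$.

Now fix a policy with $r$ rounds, at most $2^s/(4m^2)$ questions, and at most $2^s/4$ products. Consider a reference customer who answers in round $l$ using only the first $l$ nonzero blocks of the ideal point.

Under this reference law, $j_l$ remains uniform given $j_1,\dots,j_{l-1}$ and the transcript before round $l$. The omitted part of the ideal point has squared norm at most $m^2$. For the $2^s$ values of $j_l$, it is supported on disjoint sets of coordinates. Its expected squared inner product with each question of round $l$ is therefore at most $m^2/2^s$.

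By (1), the reference and true joint laws of type and transcript have divergence at most $1/8$. Their total variation distance is thus at most $1/4$.

Under the reference law, $j_{r+1}$ is uniform given the transcript and $j_1,\dots,j_r$. Each product is at squared distance less than $m$ from at most one type. The loss is therefore below $m$ with probability at most $1/4$ under the reference law, and at most $1/2$ under the true law. The expected loss is at least $m/2$. ∎
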